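# Optimal Rates for Non-Log-Concave Sampling and Log-Partition Estimation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an algorithm which estimates the log-partition function of a smooth, non-convex energy on the $d$-dimensional cube, and samples from its Gibbs distribution, at the minimax rate $Bn^{-m/d}$. Here $n$ is the number of function evaluations and $B$ bounds the derivatives up to order $m$. For fixed $m$ and $d$ the algorithm takes $O(n\log^7 n)$ operations at every temperature, followed by $O(\log^8 n)$ operations per sample. This answers a question of Holzmüller and Bach. The method is a deterministic form of thermodynamic integration. In fixed dimension it computes the free energy of any polynomial in time polynomial in the degree, the bit size and the number of digits requested.

## 1 Introduction

Without convexity, sampling from a density proportional to $e^{-f}$ and computing its normalizing constant both suffer from the curse of dimensionality. Smoothness is the usual remedy. Suppose that $f$ is defined on $[0,1]^d$ and that its partial derivatives up to order $m$ are bounded by $B$, so that $B$ plays the role of an inverse temperature. Holzmüller and Bach (2025) show that the smallest worst-case error attainable from $n$ deterministic evaluations of $f$ is of order $Bn^{-m/d}$ for both problems.

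Their upper bound replaces $f$ by a high-order approximation, and gives no efficient way to integrate the exponential of that approximation. They ask whether a rate close to the optimal one can be reached in polynomial time, even at low temperatures. Polynomial time means $O(n^k)$, where the implied constant may depend on $m$ and $d$ but $k$ may not. The gap is large. For constant error, about $B^{d/m}$ function values suffice, while a piecewise constant approximation needs time $B^d$.

We answer the question affirmatively. The contributions are as follows.

- For polynomial energies, finitely many thermal moments obey a linear differential equation in the inverse temperature. We prove a maximum principle for this equation, whose constant is polynomial in the inverse temperature and uniform in the energy (Theorem 3.6).
- We compute $b$ binary digits of $\ln\int_{[-1,1]^d}e^{-p}$ in $O((b+\ln H)^7)$ operations, where $H$ bounds the coefficients of the polynomial $p$. For fixed $d$ the time is also polynomial in the degree (Theorem 4.3). Volumes of sets given by a fixed number of polynomial inequalities can then be computed in polynomial time (Corollary 4.5).
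- We attain the rate $Bn^{-m/d}$ for both problems in near-linear time, for all $B$ (Theorem 5.1).

Our starting point is an observation which Maurer, Mirzaei and Pontil (2025) use to bound the generalization error of the Gibbs algorithm. The peak log-density of a Gibbs distribution is the area under the curve of mean excess energies at higher temperatures. They estimate this curve by Langevin Monte Carlo. For a polynomial energy it can be computed without sampling, because integration by parts expresses the derivative of each thermal moment through finitely many others.

Solving these equations forward in the inverse temperature $\beta$ can amplify errors exponentially in $\beta$. They become well conditioned if a condition is added at the cold end, and for this we need the minimal energy to within roughly $1/\beta$. The area provides it. Since the area is only $O(\ln\beta)$, the free energy at $\beta/2$ already locates the minimal energy to within $O(\ln\beta)/\beta$. The same area bounds the digits lost when an absolute error is turned into a relative one. In short:

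*The free energy at one temperature supplies the boundary condition needed to compute it at half that temperature.*

Section 2 recalls the area identity. Section 3 derives the equations and their stability, Section 4 gives the algorithm for polynomials, and Section 5 treats smooth energies. A table of notation and the remaining proofs are in the appendix.

### 1.1 Related literature

For global optimization, which is the zero-temperature limit, Rudi et al. (2025) obtain nearly optimal rates in polynomial time. Holzmüller and Bach (2025) examine tractable methods at positive temperature, among them Monte Carlo thermodynamic integration and the density approximation of Marteau-Ferey et al. (2022). None is shown to come close to the optimal rate. Either the exponent of $n$ does not grow with $m$, or the power of $B$ does. We use their bisection and importance sampling constructions in Section 5. General annealing reductions (Kolmogorov, 2018; Guo et al., 2026) presuppose a sampler, and their cost is polynomial in the inverse accuracy.

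Evaluating normalizing constants through differential equations is known as the holonomic gradient method (Nakayama et al., 2011). Takayama et al. (2021) discuss its instability and propose remedies, including least squares. Lairez et al. (2019) compute semialgebraic volumes from differential equations in time nearly linear in the number of digits, with the polynomials held fixed. Our application needs a bound that is uniform in the polynomial and polylogarithmic in the size of its coefficients. We are not aware of an earlier bound of this kind.

Several ingredients are classical. The reduction in Lemma 3.3 is the usual construction of Picard–Fuchs systems (see Novikov and Yakovenko, 2001). Lemma 3.4 is a form of the period determinant (Varchenko, 1989). Qualitatively, Lemma 3.5 is the saddle point method of Pham (1983), and bounding periods by the size of cycles appears in Glutsyuk and Ilyashenko (2007). The passage from decay rates of solutions to conditioning is standard for boundary value problems (de Hoog and Mattheij, 1987). What is new is the uniform estimate of Theorem 3.6 and the algorithm built on it.

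## 2 The area identity

For a polynomial $p$, the sum of the moduli of its coefficients is $\|p\|_1$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm and its operator norm. An *operation* is an arithmetic operation or a comparison of real numbers.

Let $V$ be a real polynomial with minimum $V^*$ on its domain. We use two reference measures $\pi_0$. One is the uniform distribution on $[-1,1]^d$, with $\gamma\ge0$. The other is Lebesgue measure on $\mathbb R^N$, with $\gamma>0$ and $V$ growing at least linearly at infinity. Put
$$Z(\gamma)=\int e^{-\gamma V}d\pi_0,\qquad A(\gamma)=-\ln Z(\gamma)-\gamma V^*,$$
and let $\mathbb E_\gamma$ denote expectation under the density $e^{-\gamma V}/Z(\gamma)$. Then $A(\gamma)$ is the largest value of the log-density. The following identity from statistical mechanics corresponds to Lemma 3.1 of Maurer et al. (2025).

**Lemma 2.1.** For $\beta_0\le\beta$,
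$$A(\beta)-A(\beta_0)=\int_{\beta_0}^{\beta}\big(\mathbb E_\gamma V-V^*\big)\,d\gamma ,$$
and the integrand is nonnegative and non-increasing.

*Proof.* Differentiation under the integral gives $A'(\gamma)=\mathbb E_\gamma V-V^*$ and $A''(\gamma)=-\operatorname{Var}_\gamma V$. ∎

## 3 Equations for the thermal moments

We first work on the whole space with a special leading form. Section 4.2 reduces the general case to this one.

**Definition 3.1.** Let $q\ge4$ be even and $\varepsilon=N^{-q/2}/(8q)$. A polynomial in $N$ variables is *normal* if
$$P(x)=\frac1q\sum_{i=1}^N x_i^q+h(x),\qquad \deg h<q,\quad \|h\|_1\le\varepsilon .$$

In this section $h$ may have complex coefficients. We will use the constant
$$C_0=\int_{\mathbb R^N}\max(1,|x|)^{Nq}\,e^{1-\varepsilon|x|^q}dx ,$$
which satisfies $\ln C_0\le(qN)^{O(1)}$.

**Lemma 3.2.** Let $P$ be normal, and let $x\in\mathbb C^N$ with $|x|\ge1$.

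(i) $|\nabla P(x)|\ge7q\varepsilon|x|^{q-1}$. All critical points of $P$ lie in the unit ball, and all critical values have modulus at most $\varepsilon$.

(ii) If every $x_i^q$ is real and nonnegative, then $\frac1q\sum_i x_i^q\ge8\varepsilon|x|^q$ and $\operatorname{Re}P(x)\ge7\varepsilon|x|^q$.

(iii) If $|\operatorname{Re}P(x)|\le2\varepsilon$, then the real gradient of $\operatorname{Re}P$ at $x$ is not parallel to $x$.

*Proof.* We have $\max_i|x_i|\ge|x|/\sqrt N$, $|h(x)|\le\varepsilon|x|^q$ and $|\nabla h(x)|\le q\varepsilon|x|^{q-1}$. This gives (ii) and the gradient bound. The polynomial $qP-\sum_i x_i\partial_iP$ has degree below $q$ and coefficient norm at most $q\varepsilon$, which bounds the critical values. Under the hypothesis of (iii) it also gives
$$\Big|\operatorname{Re}\sum_i x_i\partial_iP(x)\Big|\le3q\varepsilon|x|^q<|x|\,|\nabla P(x)| .$$
The left side is the modulus of the real inner product of $x$ with the gradient of $\operatorname{Re}P$, and that gradient has length $|\nabla P(x)|$. ∎

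### 3.1 A closed system

Let $\mathcal B=\{0,\dots,q-2\}^N$ and $\mu=(q-1)^N$. The thermal moments are
$$u_\alpha(\gamma)=\int_{\mathbb R^N}x^\alpha e^{-\gamma P(x)}dx,\qquad\alpha\in\mathcal B,$$
so that $u_0=Z$.

To describe all solutions of their equations we need complex contours. Let $\omega=e^{2\pi i/q}$. For $1\le l\le q-1$ let $\Gamma_l$ be the path which comes from infinity along $\omega^l[0,\infty)$ and leaves along $[0,\infty)$. For $\kappa\in\{1,\dots,q-1\}^N$ put $\Gamma_\kappa=\prod_i\Gamma_{\kappa_i}$, and define the $\mu\times\mu$ matrix
$$\Phi_{\alpha\kappa}(\gamma)=\int_{\Gamma_\kappa}x^\alpha e^{-\gamma P}\,dx_1\wedge\dots\wedge dx_N .$$
The integrals converge by Lemma 3.2 (ii). Since $\Gamma_{q/2}=\mathbb R$, the vector $u$ is a column of $\Phi$.

**Lemma 3.3.** We have $\Phi'=-M\Phi$, where $M(\gamma)=\sum_{j=0}^NM_j\gamma^{-j}$ has the following properties.

(i) The entries of the $M_j$ are polynomials of degree $O(qN)$ in the coefficients of $h$. They can be computed in $(qN)^{O(N)}$ operations, and $\sum_j\|M_j\|\le\exp((qN)^{O(1)})$.

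(ii) $\operatorname{tr}M_j=0$ for $j\ge2$.

(iii) $P$ has $\mu$ critical points, counted with multiplicity, and $\operatorname{tr}M_0$ is the sum of their critical values.

*Proof.* Write $\langle g\rangle$ for the integral of $ge^{-\gamma P}$ over any one of the contours. Integration by parts in $x_i$ gives
$$\langle g\,x_i^{q-1}\rangle=-\langle g\,\partial_ih\rangle+\gamma^{-1}\langle\partial_ig\rangle. \tag{1}$$
Use (1) to rewrite every monomial that has an exponent of at least $q-1$, choosing the least such $i$. The first term lowers the degree by at least one, and the second lowers it by $q$. After finitely many steps, $\langle g\rangle=\sum_j\gamma^{-j}\langle g^{(j)}\rangle$, where $g^{(j)}$ is a combination of the monomials indexed by $\mathcal B$ and $\deg g^{(j)}\le\deg g-jq$. Take the coefficients of $(x^\alpha P)^{(j)}$ as row $\alpha$ of $M_j$.

All degrees are below $(N+1)q$, so the reductions of all monomials can be tabulated in order of increasing degree. Each rewriting multiplies the coefficient norm by at most $(N+2)q$. This proves (i). For $j\ge2$ the polynomial $(x^\alpha P)^{(j)}$ has smaller degree than $x^\alpha$, which proves (ii).

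The leading monomials $x_i^{q-1}$ of the $\partial_iP$ are pairwise coprime. Hence the $\partial_iP$ form a Gröbner basis, and $\mathcal B$ indexes a basis of $\mathbb C[x]/(\partial_1P,\dots,\partial_NP)$. Since $g^{(0)}\equiv g$ in this algebra, $M_0$ is the transpose of the matrix of multiplication by $P$. By Stickelberger's theorem its eigenvalues are the critical values, with multiplicity. ∎

The first row of $u'=-Mu$ is the differential form of Lemma 2.1. The determinant of $\Phi$ satisfies a similar identity, and it too can be integrated from infinite temperature.

**Lemma 3.4.** $\det\Phi(\gamma)=W\gamma^{-\mu N/2}e^{-\gamma\operatorname{tr}M_0}$, where $W$ depends only on $q$ and $N$, and $|W|\ge(2q)^{-\mu N}$.

*Proof.* By Liouville's formula and Lemma 3.3 (ii), $\det\Phi$ is a constant multiple of $\gamma^{-\operatorname{tr}M_1}e^{-\gamma\operatorname{tr}M_0}$. Substitute $x=\gamma^{-1/q}y$ and let $\gamma\to0$. By dominated convergence, row $\alpha$ of $\Phi$, multiplied by $\gamma^{\sum_i(\alpha_i+1)/q}$, tends to its value for $h=0$ and $\gamma=1$. These exponents sum to $\mu N/2$.

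The limiting matrix is the $N$-th Kronecker power of the matrix with entries
$$(1-\omega^{jl})\int_0^\infty y^{j-1}e^{-y^q/q}dy,\qquad1\le j,l\le q-1 .$$
Each of these integrals is at least $1/(2q)$. Subtracting the first row of the $q\times q$ Fourier matrix from the others shows that $|\det(1-\omega^{jl})|=q^{q/2}$. The limiting determinant $W$ therefore obeys the stated bound. As $W\ne0$, the limit fixes both the exponent and the constant. ∎

### 3.2 Stability of the equations

Let $c_1\ge\dots\ge c_\mu$ be the real parts of the critical values. The next lemma supplies solutions that decay at these rates. Its constant does not deteriorate when critical points approach each other. The proof is in Appendix B.

**Lemma 3.5.** Suppose that all critical points of $P$ are nondegenerate, and let $c\in[-2\varepsilon,\varepsilon]$ differ from every $c_j$. Then there are $\#\{j:c_j>c\}$ linearly independent vectors $\nu\in\mathbb Z^\mu$ such that
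$$\|\Phi(\gamma)\nu\|\le C_1e^{-\gamma c}\qquad\text{for all }\gamma\ge1 .$$
The constant $C_1$ depends only on $q$ and $N$, and $\ln C_1\le q^{2^{O(N)}}$.

For real $E$ define the operator $\mathcal L_Ew=w'+(M-E)w$.

**Theorem 3.6 (Maximum principle).** There is an integer $\chi=q^{2^{O(N)}}$ with the following property. For every normal $P$, every $E\in\mathbb R$, every $T\ge1$ and every continuous, piecewise $C^1$ function $w:[1,T]\to\mathbb C^\mu$,
$$\max_{[1,T]}\|w\|\le(2T)^\chi\Big(\|w(1)\|+\|w(T)\|+\int_1^T\|\mathcal L_Ew\|\,d\gamma\Big).$$

*Proof.* By Sard's theorem, adding a generic linear form makes all critical points nondegenerate. Such polynomials are therefore dense among the normal ones. Since $M$ is continuous in $h$, it suffices to treat them.

Choose $0<\eta\le\min(\varepsilon,1/T)$ so that no $c_j-\eta$ equals any $c_i$. At the level $c_j-\eta$, Lemma 3.5 gives at least $j$ independent vectors. We can thus successively select independent integer vectors $\nu_1,\dots,\nu_\mu$ with
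$$\|\Phi(\gamma)\nu_j\|\le eC_1e^{-\gamma c_j}\qquad\text{on }[1,T].$$
Let $R(\gamma)$ have the columns $e^{\gamma c_j}\Phi(\gamma)\nu_j$. Its entries are bounded by $eC_1$. The determinant of $(\nu_1,\dots,\nu_\mu)$ is a nonzero integer, and $\sum_jc_j=\operatorname{Re}\operatorname{tr}M_0$. Lemma 3.4 then gives
$$|\det R(\gamma)|\ge(2q)^{-\mu N}T^{-\mu N/2}.$$
By Cramer's rule, $\max\|R\|\cdot\max\|R^{-1}\|\le(2T)^\chi$ for some $\chi=q^{2^{O(N)}}$.

Put $\zeta=R^{-1}w$. From $R'=-MR+R\operatorname{diag}(c_j)$ we obtain the scalar equations
$$\zeta_j'+(c_j-E)\zeta_j=(R^{-1}\mathcal L_Ew)_j .$$
If $c_j\ge E$, integrate forward from $1$. Otherwise integrate backward from $T$. In both cases the exponential factors are at most one, so
$$|\zeta_j(\gamma)|\le|\zeta_j(1)|+|\zeta_j(T)|+\int_1^T\|R^{-1}\mathcal L_Ew\| .$$
Multiplication by $R(\gamma)$ completes the proof. ∎

From now on we enlarge $\chi$, within the same order, so that $\chi\ge\max(\mu,2N+2)$ and so that $2^\chi$ exceeds both $C_0$ and the norm bound in Lemma 3.3 (i).

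## 4 Computation of the free energy

### 4.1 Normal polynomials

Let $P$ be real and normal. By Lemma 3.2, its minimum $P^*$ is attained in the unit ball, $|P^*|\le\varepsilon$, and $P-P^*\ge6\varepsilon|x|^q$ for $|x|\ge1$. Hence $u$ is holomorphic in the right half-plane, and
$$\|e^{\gamma P^*}u(\gamma)\|\le C_0\qquad\text{for }\operatorname{Re}\gamma\ge\tfrac12 . \tag{2}$$

Next we bound the area for $\beta\ge1$. Lemma 2.1 and (2) give $A(\beta)\ge A(1)\ge-\ln C_0$. On $[-1,1]^N$ we have $\sum_i|\partial_iP|\le N+1$. Integrating over a subcube of side $1/\beta$ which contains a minimizer gives $A(\beta)\le N\ln\beta+N+1$. Therefore
$$|A(\beta)|\le\chi\ln(2\beta). \tag{3}$$

**Algorithm.** The inputs are $P$ and integers $J,b\ge1$. Put $a=\chi(J+1)+1$. Let $k$ be the least power of two above $c_0\chi^2(J+b)$, where $c_0$ is a sufficiently large absolute constant. Compute $\tilde u$ with $\|\tilde u-u(1)\|\le2^{-k}$, and set $F_0=0$. For $j=1,\dots,J$ do the following.

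1. Set $\beta=2^j$, $T=k\beta$ and $E=(2F_{j-1}-2a-1)/\beta$.
2. Among continuous functions $w:[1,T]\to\mathbb R^\mu$ which are polynomials of degree at most $k$ on each interval $[2^i,2^{i+1}]$, minimize
$$\mathcal J(w)=|w(1)-\tilde u|^2+|w(T)|^2+\int_1^T|\gamma^N\mathcal L_Ew|^2\,d\gamma .$$
3. Let $F_j$ be a multiple of $2^{-b-2}$ within $2^{-b-1}$ of $(\beta-1)E-\ln w_0(\beta)$.

**Proposition 4.1.** The output satisfies $|F_J+\ln Z(2^J)|\le2^{-b}$, and the algorithm takes $\chi^{O(1)}(J+b)^7$ operations. For rational $P$, its bit complexity is polynomial in $\chi$, $J$, $b$ and the input size.

*Proof.* We prove by induction that $|F_j-2^jP^*|\le a$, and that $|F_j+\ln Z(2^j)|\le2^{-b}$ for $j\ge1$. The first statement holds for $j=0$. For $j\ge1$ it follows from the second and (3).

*The boundary condition.* In stage $j$, the induction hypothesis gives
$$1\le\beta(P^*-E)\le5a,\qquad -4a\le E\le1 .$$
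The function $v(\gamma)=e^{(\gamma-1)E}u(\gamma)$ satisfies $\mathcal L_Ev=0$ and $v(1)=u(1)$. By (2) and (3),
$$\|v(\gamma)\|\le e^{5a-\operatorname{Re}\gamma/\beta}\quad\big(\operatorname{Re}\gamma\ge\tfrac12\big),\qquad v_0(\beta)=e^{-E-\beta(P^*-E)-A(\beta)}\ge e^{-7a}. \tag{4}$$
With $\delta=e^{5a}2^{-k}$, this implies $\|v(T)\|\le\delta$.

*A good competitor.* Consider a dyadic interval $[t,2t]$. By (4), $v$ is bounded by $e^{5a}$ on the disc of radius $t$ about $3t/2$. Cauchy's estimates show that its Taylor polynomial of degree $k$ has error at most $\delta$ on the interval, and derivative error at most $(2k+4)\delta$. Add the affine function which makes the polynomial agree with $v$ at both endpoints. The pieces form an admissible function $w^\circ$ with
$$\|w^\circ-v\|\le2\delta,\qquad\|(w^\circ-v)'\|\le(2k+6)\delta .$$
Since $\|M\|\le2^\chi$, $|E|\le4a$ and $k\le T$, we obtain $\mathcal J(w^\circ)^{1/2}\le(2T)^{O(\chi)}a\delta$.

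*The minimizer.* The minimizer $w$ obeys the same bound. Theorem 3.6 applied to $w-v$, together with the Cauchy–Schwarz inequality, gives
$$\|w(\beta)-v(\beta)\|\le(2T)^\chi\big((2+\sqrt T)\,\mathcal J(w)^{1/2}+2\delta\big)\le(2T)^{O(\chi)}a\,e^{5a}2^{-k}.$$
As $T\le k2^J$, the right side is at most $2^{-b-2}e^{-7a}$ when $c_0$ is large. By (4), $\ln w_0(\beta)$ is then within $2^{-b-1}$ of $\ln v_0(\beta)=(\beta-1)E+\ln Z(\beta)$. This completes the induction.

*The initial value.* Let $U(t)$ be the vector $u(1)$ with $h$ replaced by $th$. It is entire in $t$, and Lemma 3.2 (ii) gives $\|U(t)\|\le C_0$ for $|t|\le2$. Its Taylor polynomial of degree $k+\chi+1$ therefore approximates $U(1)$ to within $2^{-k-1}$.

Applying (1) to $x^\alpha h$ gives $U'=-(\sum_i\tilde M_it^i)U$, with $O(qN)$ matrices satisfying $\sum_i\|\tilde M_i\|\le2^\chi$. The Taylor coefficients are $Y_lU(0)$, where
$$Y_0=I,\qquad(l+1)Y_{l+1}=-\sum_{i\le l}\tilde M_iY_{l-i}.$$
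Since $\|Y_l\|\le2^{\chi l}$, it suffices to know $U(0)$ to $O(\chi k)$ digits. Its entries are products of the one-dimensional integrals $\int y^le^{-y^q/q}dy$. These are found by truncating the range and integrating the power series.

*Cost.* The functional $\mathcal J$ is quadratic in $O(\mu k^2)$ unknowns, and its quadratic part is positive definite by Theorem 3.6. Because of the factor $\gamma^N$, its coefficients are integrals of polynomials. Forming and solving the normal equations takes $O(\mu^3k^6)$ operations per stage, which dominates all other work. For rational input these are rational linear systems of polynomial bit size, and such systems are solved exactly in polynomial time. ∎

The contours and the critical points occur only in the analysis. The algorithm computes neither.

### 4.2 Polynomials on the cube

The first coordinate of a uniform point on the two-sphere is uniform on $[-1,1]$. We use this fact to remove the boundary of the cube.

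Let $p$ be a real polynomial in $d$ variables, of degree at most $D\ge1$, with $\|p\|_1\le H$ and $H\ge1$. Let $r$ be the least even integer with $r\ge D$, and put $q=2r+2$, $N=3d$ and $S=b+d+3$. Let $\Lambda$ be the least power of two above $2^{b+3}d(H+2d)(1+S)^{r+1}$. For $y=(y_1,\dots,y_d)\in(\mathbb R^3)^d$ define
$$Q(y)=p(y_{11},\dots,y_{d1})+\Lambda^r\sum_i(|y_i|^2-1)^r+\frac1{q\Lambda}\sum_{i,l}y_{il}^q .$$

**Lemma 4.2.** With $I_r=\int_{\mathbb R}e^{-s^r}ds$,
$$\Big|\ln\int_{\mathbb R^N}e^{-Q}-d\ln\frac{\pi I_r}{\Lambda}-\ln\int_{[-1,1]^d}e^{-p}\Big|\le2^{-b}.$$

The proof is in Appendix C.1.

**Theorem 4.3.** The number $\ln\int_{[-1,1]^d}e^{-p}$ can be computed deterministically to within $2^{-b}$ in
$$(D+1)^{2^{O(d)}}(b+\ln H)^7$$
operations. For fixed $d$ and rational $p$, the bit complexity is polynomial in $D$, $b$ and the input size.

*Proof.* Let $\lambda$ be the least power of two above $\Lambda(H+d(4\Lambda)^r)/\varepsilon$, and put $\beta=\lambda^q/\Lambda$. The terms of $Q$ of degree below $q$ have coefficient norm at most $H+d(4\Lambda)^r$. Hence $P(x)=Q(\lambda x)/\beta$ is normal, and $\int e^{-Q}=\lambda^NZ(\beta)$. Moreover $\beta=2^J$ with $J\le(qd)^{O(1)}(b+\ln H)$. Apply Lemma 4.2 and Proposition 4.1 with $b+2$ in place of $b$. The remaining constants and logarithms are computed from their power series. ∎

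If the error is measured relative to $H$, a second use of the area removes $H$ from the cost. Write $\Psi(p)=\ln\mathbb E\,e^{-p(x)}$, with $x$ uniform on $[-1,1]^d$.

**Corollary 4.4.** Fix $D$ and $d$. For all $H>0$ and $0<\theta\le1/2$, and every $p$ with $\|p\|_1\le H$, the number $\Psi(p)$ can be computed to within $\theta H$ in $O(\log^7(1/\theta))$ operations.

*Proof.* Let $H_0=c\,\theta^{-2}$, where $c=c(D,d)\ge1$ is so large that $2+d\ln(2DH_0)\le\theta H_0$.

If $H\le\theta$, return $-\mathbb Ep$. By Hoeffding's lemma the error is at most $H^2/2$. If $\theta<H\le H_0$, use Theorem 4.3 with accuracy $\theta^2$.

If $H>H_0$, put $t=H_0/H$, compute $\Psi(tp)$ to within $1$, and divide by $t$. We have $\Psi(\gamma p)=-\gamma p^*-A(\gamma)$ and $A(0)=0$. Lemma 2.1 gives $0\le A(1)\le A(t)/t$. The polynomial $tp$ varies by at most one on a subcube of side $1/(DH_0)$ containing a minimizer, so $A(t)\le1+d\ln(2DH_0)$. The total error is at most $(A(t)+1)/t\le\theta H$. ∎

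A further consequence of Theorem 4.3 is proved in Appendix C.2.

**Corollary 4.5.** Fix $d$ and $s$. Given rational polynomials $g_1,\dots,g_s$, the volume of $\{x\in[-1,1]^d:g_i(x)\ge0\text{ for all }i\}$ can be computed to within $2^{-b}$ in time polynomial in $b$, the degrees and the input size.

## 5 Optimal rates for smooth energies

Fix $m,d\ge1$. Implied constants in this section depend only on $m$ and $d$. Let $f\in C^m([0,1]^d)$ have all partial derivatives of orders $0,\dots,m$ bounded by $B$. Put $L_f=\ln\int e^{-f}$, and let $G_f$ be the distribution with density $e^{-f-L_f}$.

Following Holzmüller and Bach (2025), we measure sampling error by the sup-log distance $\|\ln(d\hat G/dG_f)\|_\infty$, which also bounds the total variation distance. Exponentials, logarithms and uniform random draws now count as single operations.

**Theorem 5.1.** There is an algorithm which, given $n\ge2$, evaluates $f$ at no more than $n$ fixed points and performs $O(n\log^7n)$ operations, without knowledge of $B$. After this,

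(i) it returns a number $\hat L$ with $|\hat L-L_f|=O(Bn^{-m/d})$;

(ii) it generates independent samples, at $O(\log^8n)$ operations each, from a distribution $\hat G$ with $\|\ln(d\hat G/dG_f)\|_\infty=O(Bn^{-m/d})$.

*Proof.* Let $n_0=\binom{m-1+d}{d}$. For $n<n_0$, return $0$ and the uniform distribution. Otherwise divide the cube into $\ell^d$ equal cells, where $\ell=\lfloor(n/n_0)^{1/d}\rfloor$. On each cell, interpolate $f$ by a polynomial of degree below $m$ at a scaled copy of a fixed unisolvent set of $n_0$ points. Interpolation is a bounded projection onto these polynomials. Taylor's theorem therefore shows that the resulting function $g$ satisfies
$$\|f-g\|_\infty=O(Bn^{-m/d}). \tag{5}$$

In coordinates that map a cell to $[-1,1]^d$, the coefficient norms of the interpolants have a known maximum $H=O(B)$. A substitution $x_i\mapsto(x_i\pm1)/2$ does not increase the coefficient norm, so the same bound holds on every dyadic subcube of a cell. Put $\theta=n^{-m/d-1}$. By Corollary 4.4, the integral of $e^{-g}$ over any such subcube can be computed to within a factor $e^{\pm\theta H}$ in $O(\log^7n)$ operations.

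Summing the estimates for the cells and taking the logarithm gives an error of at most $\theta H+\|f-g\|_\infty$. This proves (i).

For (ii), choose a cell with probability proportional to its estimate, by binary search in the stored partial sums. Divide it into $2^d$ subcubes and choose one of them in the same way. Repeat the division $R=\lceil\log_2(1/\theta)\rceil$ times, and return a uniform point of the last cube.

Each of the $R+1$ choices has a probability within a factor $e^{\pm2\theta H}$ of the corresponding conditional probability under $G_g$. On the last cube, $g$ varies by $O(H2^{-R})$. Hence
$$\Big\|\ln\frac{d\hat G}{dG_f}\Big\|_\infty\le2(R+1)\theta H+O(\theta H)+2\|f-g\|_\infty ,$$
which is $O(Bn^{-m/d})$ by (5). Each sample uses Corollary 4.4 $O(\log n)$ times. ∎

**Remarks:** 1. Holzmüller and Bach (2025) prove the lower bound $\Omega(Bn^{-m/d})$ for both errors, for all algorithms with deterministic, possibly adaptive, evaluation points. Theorem 5.1 matches it, and the running time exceeds the number of evaluations only by a polylogarithmic factor.

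2. For $Bn^{-m/d}\le1$, their faster rate with random evaluation points also becomes available in near-linear time. The sampler knows the density $\hat\rho$ of $\hat G$ at each point it draws. The variable $e^{-f(X)-L_f}/\hat\rho(X)$ has mean one and lies within $O(Bn^{-m/d})$ of one. It is also bounded below by a positive constant. The logarithm of the average of $n$ values of $e^{-f(X)}/\hat\rho(X)$ therefore estimates $L_f$ with expected error $O(Bn^{-m/d-1/2})$.

3. The constant in the running time is doubly exponential in $d$. The number $\mu$ of moments is only singly exponential. The larger bound comes from the triangulation in Appendix B and enters through the degree $k$.

## 6 Conclusion

For polynomial energies, the curve of mean energies can be computed from its high-temperature end by a sequence of least squares problems. The area under the curve controls both the boundary condition and the precision required. Combined with piecewise interpolation, this gives the minimax rates for smooth non-log-concave sampling and log-partition estimation in near-linear time.

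The result is asymptotic in $n$, and we make no claim about practical performance. It remains open whether Theorem 3.6 holds with $\chi=q^{O(N)}$, which would make the algorithm singly exponential in the dimension.

## Appendix

### A Table of notation

| Notation | Meaning | Section |
|---|---|---|
| $Z$, $A$ | partition function, peak log-density (area) | 2 |
| $P,h,q,N,\varepsilon$ | normal polynomial and its parameters | 3 |
| $u$, $\mu$ | thermal moments and their number | 3.1 |
| $\Gamma_\kappa$, $\Phi$, $M$ | contours, fundamental matrix, coefficient matrix | 3.1 |
| $c_j$ | real parts of the critical values | 3.2 |
| $\mathcal L_E$, $\chi$ | shifted operator, stability exponent | 3.2 |
| $a$, $k$, $\mathcal J$ | area bound, degree, least squares functional | 4.1 |
| $p,D,H,b$ | polynomial on the cube, degree, coefficient bound, digits | 4.2 |
| $f,m,B,n$ | smooth energy, smoothness, derivative bound, evaluations | 5 |

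### B Supplementary material for Section 3

We use two standard results.

**Morse theory** (Palais, 1963). Let $\varphi$ be a smooth function on Euclidean space whose critical points are nondegenerate and whose gradient is bounded away from zero outside a compact set. Let $c'<c$ be regular values. Up to homotopy, $\{\varphi\ge c'\}$ is obtained from $\{\varphi\ge c\}$ by attaching one cell for each critical point with value in $(c',c)$.

**Effective triangulation.** Given $s$ real polynomials of degree at most $q$ in $l$ variables, the closed unit ball has a semialgebraic triangulation on whose open simplices all these polynomials have constant sign. The number of simplices, and the number and degrees of the polynomials describing them, are at most $(2sq)^{2^{O(l)}}$ (Basu et al., 2006, Chapters 5 and 11). By the Cauchy–Crofton formula, a bound of the same form holds for the volume of each simplex in its own dimension (Yomdin and Comte, 2004, Chapter 5). Stokes' formula holds for smooth forms on chains of such simplices (Herrera, 1966).

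*Proof of Lemma 3.5.* Let $\varphi=\operatorname{Re}P$ and $X=\{\varphi\ge c\}$, and let $\mathbb B$ be the closed unit ball of $\mathbb C^N$. Homology is taken with rational coefficients.

*Counting classes.* The critical points of $\varphi$ are those of $P$, and they are nondegenerate. By Lemma 3.2 (i), Morse theory applies. Letting $c'\to-\infty$ gives
$$\dim H_N(\mathbb C^N,X)\le\#\{j:c_j<c\}.$$

On $\{|x|\ge1\}$ the function $|x|$ is a proper submersion. By Lemma 3.2 (iii), so is its restriction to the hypersurface $\{\varphi=c\}$. Ehresmann's theorem makes this part of the pair $(\mathbb C^N,X)$ a product over $[1,\infty)$. The pair therefore deformation retracts to $(\mathbb B,X\cap\mathbb B)$, whose homology obeys the same bound.

By Lemma 3.2 (ii), the boundary of each $\Gamma_\kappa\cap\mathbb B$ lies in $X$. These chains thus define classes in $H_N(\mathbb B,X\cap\mathbb B)$, and the space
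$$\mathcal V=\Big\{\nu\in\mathbb Q^\mu:\sum_\kappa\nu_\kappa[\Gamma_\kappa\cap\mathbb B]=0\Big\}$$
has dimension at least $\#\{j:c_j>c\}$.

*Bounded representatives.* Triangulate $\mathbb B\subset\mathbb R^{2N}$ compatibly with $\varphi-c$, with $|x|^2-1$, and with the real and imaginary parts of all $\omega^{-l}x_i$. Let $\Xi=q^{2^{O(N)}}$ be an integer that bounds both the number of simplices and their volumes. Then $X\cap\mathbb B$ is a subcomplex, and each $\Gamma_\kappa\cap\mathbb B$ is a simplicial chain with coefficients in $\{0,\pm1\}$.

A vector $\nu$ belongs to $\mathcal V$ exactly when
$$\sum_\kappa\nu_\kappa(\Gamma_\kappa\cap\mathbb B)=\partial\sigma+z \tag{6}$$
for some $(N+1)$-chain $\sigma$ in $\mathbb B$ and some $N$-chain $z$ in $X\cap\mathbb B$. This is a homogeneous system of at most $\Xi$ equations in $(\nu,\sigma,z)$, with coefficients in $\{0,\pm1\}$. By Cramer's rule, its solution space has a basis of integer vectors with entries of modulus at most $\Xi!$. Their $\nu$-components span $\mathcal V$.

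*The integrals.* Take one of these basis vectors. The form $\Omega=x^\alpha e^{-\gamma P}dx_1\wedge\dots\wedge dx_N$ is closed, so (6) and Stokes' formula give
$$(\Phi(\gamma)\nu)_\alpha=\int_z\Omega+\sum_\kappa\nu_\kappa\int_{\Gamma_\kappa\setminus\mathbb B}\Omega .$$
On $z$ we have $|x^\alpha e^{-\gamma P}|\le e^{-\gamma c}$. By Hadamard's inequality, $dx_1\wedge\dots\wedge dx_N$ has modulus at most one on orthonormal frames. The first term is therefore at most $\Xi!\,\Xi^2e^{-\gamma c}$ in modulus.

On $\Gamma_\kappa\setminus\mathbb B$, Lemma 3.2 (ii) gives $\varphi\ge c+6\varepsilon|x|^q$. Each contour consists of $2^N$ isometric copies of an orthant. For $\gamma\ge1$, each remaining integral is thus at most $C_0e^{-\gamma c}$ in modulus. The lemma follows with $C_1=\Xi!\,(\Xi^2+\mu C_0)$. ∎

### C Supplementary material for Section 4

#### C.1 Proof of Lemma 4.2

Write $y_i=\rho_i\xi_i$, where $\xi_i$ lies on the unit sphere and $\rho_i^2=1+s_i/\Lambda$ with $s_i>-\Lambda$. Then $dy_i=\rho_i\,ds_i\,d\xi_i/(2\Lambda)$. The image of surface measure under $x_i=\xi_{i1}$ is $2\pi\,dx_i$ on $[-1,1]$. We have
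$$\int e^{-Q}=(2\Lambda)^{-d}\iint e^{-p(x)-\sum_is_i^r+\Theta}\,ds\,d\xi ,$$
where
$$\Theta=p(x)-p(\rho_1x_1,\dots,\rho_dx_d)+\sum_i\ln\rho_i-\frac1{q\Lambda}\sum_{i,l}y_{il}^q .$$
With $\Theta=0$ and $s$ ranging over all of $\mathbb R^d$, the right side would equal $(\pi I_r/\Lambda)^d\int e^{-p}$. We bound the ratio of the true value to this one.

Let $\sigma=\max_i|s_i|$ and $\vartheta=2^{-b-3}/d$. Since $|\rho_i-1|\le\sigma/\Lambda$, the two values of $p$ differ by at most $H(1+\sigma)^r/\Lambda$. Hence
$$\Theta\le(H+d)(1+\sigma)^r/\Lambda\le\vartheta\Big(1+\sum_is_i^r\Big).$$
The ratio is therefore at most $e^{\vartheta}(1-\vartheta)^{-d/r}\le e^{2d\vartheta}$.

For the lower bound, restrict the integral to $\sigma\le S$. There $\ln\rho_i\ge-S/\Lambda$ and $\rho_i^q\le(1+S)^{r+1}$, so
$$\Theta\ge-(H+2d)(1+S)^{r+1}/\Lambda\ge-\vartheta .$$
As $I_r\ge1$, the restriction removes a fraction at most $2de^{-S}\le2^{-b-3}$ of the integral of $e^{-\sum_is_i^r}$. The ratio is thus at least $e^{-\vartheta}(1-2^{-b-3})$. The logarithms of both bounds have modulus below $2^{-b}$. ∎

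#### C.2 Proof of Corollary 4.5

Discard zero polynomials and normalize the others to $\|g_i\|_1=1/2$. Let $D\ge1$ bound their degrees, and let $0<\eta\le1/2$ and $K>0$. The quantity
$$\frac K{\sqrt\pi}\int_0^1e^{-K^2(g_i(x)-y)^2}dy$$
lies in $[0,1]$. Whenever $|g_i(x)|\ge\eta$, it is within $e^{-K^2\eta^2}$ of the indicator of $g_i(x)\ge0$.

By the Remez inequality of Brudnyi and Ganzburg (1973), the set $\{|g_i|<\eta\}$ occupies a fraction at most $4d(\eta/\sup|g_i|)^{1/D}$ of the cube. Expansion in products of Chebyshev polynomials gives $\sup|g_i|\ge2^{-O(dD)}$. For fixed $d$ and $s$ we can therefore choose $\eta$ and a rational $K$, with $\ln(1/\eta)$ and $\ln K$ of order $Db$, such that
$$\Big(\frac K{\sqrt\pi}\Big)^s\int_{[-1,1]^d\times[0,1]^s}\exp\Big(-K^2\sum_i(g_i(x)-y_i)^2\Big)\,dx\,dy$$
is within $2^{-b-1}$ of the volume. This number is at most $2^d$. After an affine change of the $y_i$, Theorem 4.3 in dimension $d+s$ computes it to relative error $2^{-b-d-1}$ in polynomial time. ∎
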